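# Online Control of Linear Systems under Noise with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the noise can be in online control of a known linear system when the convex costs are fixed in advance, have linearly growing gradients, and change at most $S$ times in $T$ steps. For smooth costs and independent noise with bounded $p$th moment, $1\le p\le4$, the minimax regret at confidence $1-\delta$ is
$$\Theta\big(\sqrt T+(T/\delta)^{1/p}+(S/\delta)^{2/p}\big)$$
for $2\le S<T$ and $\delta\le1/300$. Without smoothness, our upper bound loses a factor $(\log T)^{3/2}$. For strongly convex and smooth costs with boundedly many changes, polylogarithmic regret is possible even when the noise has no mean. If the noise is independent and has tail index $\nu\in(0,2)$ in every direction, we obtain regret $O((\log T)^{4/\nu})$ at any fixed confidence. This rate is optimal among bounds that hold whenever the noise is switched off. Lightening the tail in one direction can force polynomial regret.

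## 1 Introduction

**Table 1.** Regret against linear state feedback for known systems, at fixed confidence. SC means strongly convex and smooth. The last two rows take $S=O(1)$.

| Reference | Noise | Costs | Regret |
|---|---|---|---|
| Xu (2026) | bounded | convex / strongly convex | $O(\sqrt T)$ / $O(\log T)$ |
| Ito and Tsuchiya (2024) | fourth moment | convex | $O(\sqrt T(\log T)^3)$ |
| Ito and Tsuchiya (2024) | independent, centered, nondegenerate, sub-Gaussian | SC | $O((\log T)^8)$ |
| **Theorems 4, 5** | independent, $p$th moment, $1\le p\le4$ | convex, smooth, $S$ changes | $\Theta(\sqrt T+T^{1/p}+S^{2/p})$ |
| **Theorems 9, 10** | independent, tail index $\nu<2$ in all directions | SC | $O((\log T)^{4/\nu})$, tight for time-uniform regret |
| **Theorems 9, 10** | i.i.d., centered, nondegenerate, $p$th moment | SC | $O(\log T)$ if $p=2$; $O(T^{2/p-1})$ if $1\le p<2$, with tight exponent |

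In online control, a controller acts before seeing the current cost and is compared with the best linear feedback gain in hindsight. Ito and Tsuchiya (2024) removed the usual assumption of bounded noise. They obtained $\widetilde O(\sqrt T)$ regret with high probability from four moments, and polylogarithmic regret from sub-Gaussian tails and strong convexity.

Their motivation is the effect of outliers in renewable generation on power systems. Such outliers are often modeled by stable laws (Schäfer et al., 2018; Kashima et al., 2019). These laws have infinite variance, so neither theorem covers them. We ask how far the two theorems can be extended toward such noise.

The fourth moment enters because a disturbance $w$ creates a gradient of size $\|w\|^2$, which the analysis then squares. However, the controller sees $w$ before responding to it. If the cost stays the same, the only unknown part of the outcome is the interaction of $w$ with later disturbances. We construct a controller whose regret, apart from cost changes and the end of the horizon, depends only on products $\|w_r\|\|w_s\|$ with $r\ne s$. Under independence, these products have twice as many moments as $\|w_s\|^2$.

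Even a constant cost leaves a nontrivial problem. It need not be quadratic, the noise law is unknown, and the comparator sees the realized noise.

### 1.1 Contributions

Throughout, the costs are fixed in advance, have linearly growing gradients, and change at most $S$ times.

1. For smooth convex costs and independent noise with $p\in[1,4]$ moments, we find the minimax regret jointly in $T$, $S$ and small $\delta$ (Theorems 4 and 5). At fixed confidence, $O(\sqrt T)$ regret is attainable exactly when $p\ge2$ and $S=O(T^{p/4})$. The controller knows none of $p,S,\delta,T$.
2. For strongly convex and smooth costs with $S=O(1)$, we prove an $O((\log T)^{4/\nu})$ bound under independent noise with tail index $\nu<2$ in all directions (Theorem 9). For Cauchy noise this is $O((\log T)^4)$. The bound holds simultaneously over all times at which the noise might stop, and no controller improves it in that sense (Theorem 10).
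3. For the same costs and i.i.d., centered, nondegenerate noise, two moments give $O(\log T)$ regret. With $p\in[1,2)$ moments the optimal exponent of $T$ is $2/p-1$.

We do not optimize computation or the dependence on the system parameters.

### 1.2 Related Work

Agarwal et al. (2019a,b) proved square-root and polylogarithmic bounds for bounded noise. Polylogarithmic regret under bounded adversarial disturbances is due to Foster and Simchowitz (2020) for known quadratic costs and to Simchowitz (2020) for strongly convex costs. Xu (2026) gives $O(\sqrt T)$ and $O(\log T)$ bounds for bounded disturbances. Our closest predecessor is Ito and Tsuchiya (2024). The first arXiv version of that paper uses only two moments, but it compares *expected* costs, so its comparator cannot exploit the realized outliers.

We use several existing tools. The response parameterization is that of system level synthesis (Anderson et al., 2019), and the analysis starts from the be-the-leader argument (Kalai and Vempala, 2005). Using the last cost as a forecast follows Chiang et al. (2012). Including the newest disturbance in the objective resembles the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Mhaisen and Iosifidis (2024) combine cost forecasts with delayed adaptive regularization for bounded disturbances. For nonsmooth costs we average over a net of gains, as Xu (2026) does, and analyze the average by a lazy coupling as in Geulen et al. (2010).

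Davis and Resnick (1986) showed that lagged products of infinite-variance noise are much smaller than its squares. This fact underlies Section 5. To our knowledge, the pathwise bound of Proposition 3, the regularizer of Lemma 7, and the resulting rates are new.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $f\lesssim g$ for $f\le Cg$, where $C$ may depend on the system and on $\kappa,\gamma,G,\alpha,\beta$ below. In the probabilistic arguments for Section 5, it may also depend on the noise law. We set $h^2/0=\infty$.

## 2 Problem Formulation

The known system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
and we write $z_t=(x_t,u_t)$. A controller, possibly randomized, chooses $u_t$ from $x_0,\dots,x_t$ and $c_0,\dots,c_{t-1}$, and pays $c_t(z_t)$. It can therefore recover $w_0,\dots,w_{t-1}$ before choosing $u_t$.

**Definition 1** (Cohen et al., 2018). For $\kappa\ge1$ and $\gamma\in(0,1)$, a gain $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=QPQ^{-1}$ with $\|P\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. ◇

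Let $\mathcal K\neq\emptyset$ be the set of these gains, and let $z_t^K$ be the trajectory of $u_t=-Kx_t$ under the same noise. Define
$$J_T(K)=\sum_{t<T}c_t(z_t^K),\qquad {\rm Regret}_T=\sum_{t<T}c_t(z_t)-\inf_{K\in\mathcal K}J_T(K).$$

**Assumption 1.** The costs form a deterministic sequence of convex differentiable functions with $\|\nabla c_t(z)\|\le G\|z\|$. The set $\mathcal S=\{1\le t<T:c_t\ne c_{t-1}\}$ has at most $S$ elements, where $S\ge1$. ◇

We normalize $c_t(0)=0$, so that $0\le c_t(z)\le G\|z\|^2/2$. A cost is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Ito and Tsuchiya impose the stronger conditions $\|\nabla_xc_t\|\le G\|x\|$ and $\|\nabla_uc_t\|\le G\|u\|$. All our lower-bound instances satisfy those as well.

**Assumption 2.** The $w_t$ are independent, and $\mathbb E\|w_t\|^p\le\sigma^p$ for some $p\in[1,4]$. ◇

The noise in Assumption 2 need not be centered or identically distributed.

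## 3 Preliminaries

### 3.1 Responses to Individual Disturbances

A response is a sequence $\Phi=(\Phi^{[i]})_{i\ge1}$ of matrices, each with a state block $\Phi_x^{[i]}$ stacked above an input block $\Phi_u^{[i]}$. We put $\Phi^{[i]}=0$ for $i\le0$. Let $\mathcal P$ be the set of responses satisfying
$$\Phi_x^{[1]}=I,\qquad \Phi_x^{[i+1]}=A\Phi_x^{[i]}+B\Phi_u^{[i]},\qquad \|\Phi^{[i]}\|\le2\kappa^3(1-\gamma)^{i-1}.$$
For each $K\in\mathcal K$, it contains the response
$$\Phi(K)^{[i]}=\begin{bmatrix}I\\-K\end{bmatrix}(A-BK)^{i-1}.$$

Our controller assigns a response $\Phi_s\in\mathcal P$ to $w_s$ after observing it, and never revises that choice. It plays $u_t=\sum_{s<t}\Phi_{s,u}^{[t-s]}w_s$. By induction,
$$z_t=\sum_{s<t}\Phi_s^{[t-s]}w_s .\tag{1}$$

Put $\theta=1-\gamma/4$ and $\|\Phi\|_\theta^2=\sum_{i\ge1}\theta^{-4i}\|\Phi^{[i]}\|_{\rm F}^2$. In the corresponding Hilbert space $\mathcal H$, the set $\mathcal P$ is convex and compact, and $\|\Phi^{[i]}\|\le\theta^{2i}\|\Phi\|_\theta$.

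**Lemma 1.** There is a $C^2$ map $\Psi$ from the space of all gains to $\mathcal H$, bounded together with its first two derivatives, such that $\Psi(K)=\Phi(K)$ on $\mathcal K$. ◇

*Proof.* If $K'$ is within distance $\gamma/(2\kappa^2\max\{1,\|B\|\})$ of $K\in\mathcal K$, conjugating by the matrix $Q$ of $K$ gives $\|(A-BK')^i\|\le\kappa^2(1-\gamma/2)^i$. On this open neighborhood of $\mathcal K$, the derivatives of $\Phi(K')^{[i]}$ of order at most three are $O(i^3(1-\gamma/2)^i)$. Since $\theta^2>1-\gamma/2$, the map $K'\mapsto\Phi(K')$ is $C^2$ into $\mathcal H$ there. Multiply it by a smooth cutoff that equals one on $\mathcal K$ and has compact support in the neighborhood. ∎

### 3.2 Forecast Cost

Let $L_{-1}=0$ and
$$L_s(\Phi)=\sum_{t=0}^\infty c_{\min\{t,s\}}\Big(\sum_{r\le s}\Phi^{[t-r]}w_r\Big).$$
This is the total cost of using $\Phi$ throughout, if the noise stops and the cost stays unchanged after time $s$. It is convex and continuous on $\mathcal P$, and it is known when $\Phi_s$ is chosen.

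> **Algorithm 1.** *Input:* a continuous regularizer $\psi\ge0$ and a causal rule for weights $0\le\lambda_0\le\lambda_1\le\cdots$.
>
> For $s=0,1,\dots$:
> 1. Play $u_s=\sum_{r<s}\Phi_{r,u}^{[s-r]}w_r$.
> 2. Observe $c_s$ and $x_{s+1}$, and recover $w_s$.
> 3. Choose a minimizer $\Phi_s$ of $F_s:=L_s+\lambda_s\psi$ over $\mathcal P$, breaking ties measurably.

### 3.3 A Pathwise Bound

Define
$$a_s=\sum_{r<s}\theta^{s-r}\|w_r\|,\qquad h_s=a_s\|w_s\|+\mathbf 1_{s\in\mathcal S}\,a_s^2,\qquad V_s=\sum_{r\le s}h_r^2 .$$
For $s\notin\mathcal S$, the quantity $h_s$ contains no squared disturbance.

Fix any $\Phi_0,\dots,\Phi_{T-1}\in\mathcal P$. For a given $s\ge1$ and all $t\ge s$, write
$$y_t=\sum_{r<s}\Phi_r^{[t-r]}w_r,\qquad y_t'=\sum_{r<s}\Phi_s^{[t-r]}w_r,\qquad v_t=\Phi_s^{[t-s]}w_s .$$
These vectors satisfy
$$\|y_t\|,\|y_t'\|\lesssim\theta^{2(t-s)}a_s,\qquad \|v_t\|\lesssim\|w_s\|.\tag{2}$$
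Put $d_t(y)=c_s(y+v_t)-c_{s-1}(y)$ and $D_s=\sum_{t\ge s}[d_t(y_t)-d_t(y'_t)]$.

**Lemma 2.** Under Assumption 1, the trajectory (1) satisfies
$$\sum_{t<T}c_t(z_t)\le\sum_{s<T}(L_s-L_{s-1})(\Phi_s)+\sum_{s=1}^{T-1}D_s .$$
Moreover, $L_{T-1}(\Phi(K))\le J_T(K)+Ca_T^2$ for all $K\in\mathcal K$. ◇

*Proof.* Let $U_s=\sum_{t\ge0}c_{\min\{t,s\}}(\sum_{r\le s}\Phi_r^{[t-r]}w_r)$. Then $U_0=L_0(\Phi_0)$, and
$$U_s-U_{s-1}=\sum_{t\ge s}d_t(y_t),\qquad (L_s-L_{s-1})(\Phi_s)=\sum_{t\ge s}d_t(y_t').$$
Sum over $s$, and note that $U_{T-1}\ge\sum_{t<T}c_t(z_t)$ because the costs are nonnegative. For the second claim, the term of index $t\ge T$ in $L_{T-1}(\Phi(K))$ is $O(\theta^{4(t-T)}a_T^2)$. ∎

**Proposition 3.** Suppose that Assumption 1 holds and the costs are $\beta$-smooth. Let $\mu_s\ge0$ satisfy $F_s(\Phi)-F_s(\Phi_s)\ge\frac{\mu_s}2\|\Phi-\Phi_s\|_\theta^2$ on $\mathcal P$. Then, for every noise sequence, Algorithm 1 satisfies
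$${\rm Regret}_T\lesssim a_T^2+\lambda_{T-1}\sup_{K\in\mathcal K}\psi(\Phi(K))+\sum_{s<T}\sum_{i=1}^s\theta^i\min\Big\{h_s,\frac{h_s^2}{\mu_{s-i}}\Big\}.\qquad ◇$$

*Proof.* Let $m_j=\|\Phi_{j+1}-\Phi_j\|_\theta$, so $m_j\lesssim1$. Since $\psi\ge0$ and the weights are nondecreasing, setting $F_{-1}=0$ gives
$$\begin{aligned}\sum_{s<T}(L_s-L_{s-1})(\Phi_s)&\le\sum_{s<T}(F_s-F_{s-1})(\Phi_s)\\&=\min_{\mathcal P}F_{T-1}-\sum_{j\le T-2}[F_j(\Phi_{j+1})-F_j(\Phi_j)].\end{aligned}\tag{3}$$
The subtracted sum is at least
$$\frac12\sum_{j\le T-2}\mu_jm_j^2\ge\frac{1-\theta}2\sum_{s<T}\sum_{i=1}^s\theta^i\mu_{s-i}m_{s-i}^2 .$$

Next we bound $D_s$. On the segment from $y_t$ to $y_t'$, smoothness and (2) give
$$\|\nabla d_t(y)\|\le\beta\|v_t\|+2G\mathbf 1_{s\in\mathcal S}\|y\|\lesssim\|w_s\|+\mathbf 1_{s\in\mathcal S}a_s.$$
In addition,
$$\|y_t-y_t'\|\le\sum_{r<s}\theta^{2(t-r)}\|w_r\|\sum_{j=r}^{s-1}m_j\le\theta^{2(t-s)}a_s\sum_{i=1}^s\theta^im_{s-i}.$$
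Hence $D_s\lesssim h_s\sum_{i=1}^s\theta^im_{s-i}$. Insert these estimates in Lemma 2, and use $Chm-\frac{1-\theta}{2}\mu m^2\lesssim\min\{h,h^2/\mu\}$ for $0\le m\lesssim1$. ∎

## 4 Regret Analysis for General Convex Costs

### 4.1 Main Results

Write
$$\mathcal R=\sigma^2\Big(\sqrt T+(T/\delta)^{1/p}+(S/\delta)^{2/p}\Big).$$

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, $T\ge3$, and $\delta\in(0,1)$.

(i) If the costs are $\beta$-smooth, Algorithm 1 with $\psi=\|\cdot\|_\theta^2$ and $\lambda_s=\sqrt{V_s}$ has ${\rm Regret}_T\lesssim\mathcal R$ with probability at least $1-\delta$.

(ii) Without smoothness, a deterministic controller that knows $T$ has ${\rm Regret}_T\lesssim(\log T)^{3/2}\mathcal R$ with probability at least $1-\delta$. ◇

**Theorem 5.** There are an absolute constant $C$ and a system with two states, one input and $(\kappa,\gamma)=(2,1/2)$ with the following property. Let $p\in[1,4]$, $\sigma>0$, $2\le S<T$, and $0<\delta\le1/300$. For every controller, there are costs satisfying Assumption 1 with $G=\beta=1$, and i.i.d. symmetric noise satisfying Assumption 2, such that
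$$\mathbb P({\rm Regret}_T\ge\mathcal R/C)>\delta.\qquad ◇$$

Ito and Tsuchiya suggested that a logarithmic dependence on $1/\delta$ is impossible. Theorem 5 proves this under moment assumptions. It makes no such claim for sub-Gaussian noise.

### 4.2 Proof of Theorem 4

We prove (i) here and (ii) in Appendix A. The following is a delayed form of the usual adaptive step-size inequality.

**Lemma 6.** For $i\ge1$ and $\eta>0$,
$$\sum_{s=i}^{T-1}\min\{h_s,\eta h_s^2/\sqrt{V_{s-i}}\}\le4(\eta+\sqrt i)\sqrt{V_{T-1}}.\qquad ◇$$

*Proof.* Write $V=V_{T-1}$ and discard the indices with $h_s=0$. Indices with $V_s\le2V_{s-i}$ contribute at most $\sqrt2\eta\sum_sh_s^2/\sqrt{V_s}\le2\sqrt2\eta\sqrt V$.

Group the other indices by the integer $l\ge0$ for which $V_s\in(2^{-l-1}V,2^{-l}V]$. Two indices $s'<s$ in one group satisfy $s-s'<i$, since otherwise $V_{s-i}\ge V_{s'}>V_s/2$. So a group has at most $i$ elements, and it contributes at most $\sqrt{i2^{-l}V}$ by the Cauchy–Schwarz inequality. Sum over $l$. ∎

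Proposition 3 with $\mu_s=2\sqrt{V_s}$, Lemma 6, and Minkowski's inequality give
$${\rm Regret}_T\lesssim a_T^2+\sqrt{V_{T-1}}\lesssim Z+\sum_{i\ge1}\theta^iY_i,\tag{4}$$
where
$$Z^2=\sum_{s\in\mathcal S\cup\{T\}}a_s^4,\qquad Y_i^2=\sum_{s=i}^{T-1}\|w_s\|^2\|w_{s-i}\|^2 .$$
Since $p\le4$ and $\mathbb Ea_s^p\lesssim\sigma^p$, subadditivity gives $\mathbb EZ^{p/2}\lesssim S\sigma^p$.

We claim that
$$\mathbb E(Y_i-\sigma^2\sqrt T)_+^p\lesssim T\sigma^{2p}.\tag{5}$$
For $p\le2$, this follows from $Y_i^p\le\sum_s\|w_s\|^p\|w_{s-i}\|^p$ and independence.

For $p>2$, split $Y_i^2$ according to the parity of $\lfloor s/i\rfloor$. Each part has independent summands. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$ for independent centered variables and $1\le q\le2$. With $q=p/2$, it gives $\mathbb E|Y_i^2-\mathbb EY_i^2|^{p/2}\lesssim T\sigma^{2p}$. Since $\mathbb EY_i^2\le T\sigma^4$, (5) follows.

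By (5), the variable $\sum_i\theta^i(Y_i-\sigma^2\sqrt T)_+$ has $L^p$ norm $O(\sigma^2T^{1/p})$. Markov's inequality for this variable and for $Z$ bounds (4) by $C\mathcal R$ with probability at least $1-\delta$. ∎

### 4.3 Proof of Theorem 5

Consider the system
$$x_{t+1,1}=w_{t,1},\qquad x_{t+1,2}=e_t+w_{t,2},\qquad e_t:=x_{t,1}+u_t .\tag{6}$$
For $|k|\le1$, the gain $K=(1-k,0)$ produces $e_t=kx_{t,1}$. It is $(2,1/2)$-strongly stable with $Q={\rm diag}(1,2)$.

It suffices to give one instance for each term of $\mathcal R$. Each will have $(\mathbb E\|w_t\|^p)^{1/p}\le3$. For general $\sigma$, multiply the noise by $\sigma/3$ and replace $c_t(z)$ by $(\sigma/3)^2c_t(3z/\sigma)$. Below, $\zeta_t,\zeta_t'$ are uniform signs and $I_t$ are Bernoulli$(q)$ variables, all independent, and $W=q^{-1/p}$.

*The term $\sqrt T$.* Let $w_t=(\zeta_t,2\zeta_t')$ and $c_t=\phi(x_2)$, where $\phi(x)=x^2/2$ for $|x|\le1$ and $\phi(x)=|x|-1/2$ otherwise. Let $\bar e$ be the projection of $e$ onto $[-3/2,3/2]$. Convexity and $\phi\ge0$ imply $\phi(e+2\zeta')\ge3/2+\bar e\zeta'$, with equality for $|e|\le1$. Comparing with $k=\pm1$ gives
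$${\rm Regret}_T\ge Y:=\sum_{t=0}^{T-2}\bar e_t\zeta_t'+\Big|\sum_{t=1}^{T-2}\zeta_{t-1}\zeta_t'\Big| .$$
The first sum is a martingale, and the second is a sum of independent signs. Thus $\mathbb EY\ge\sqrt{(T-2)/3}\ge\sqrt T/3$ and $\mathbb EY^2\le25T/4$. The Cauchy–Schwarz inequality yields $\mathbb P(Y\ge\sqrt T/6)\ge1/225>\delta$.

*The term $(T/\delta)^{1/p}$.* Let $q=8\delta/(T-2)$, so that $W\ge2$. Take $w_t=(\zeta_t,WI_t\zeta_t')$ and $c_t=\frac12(|x_2|-1)_+^2$. With probability $(T-2)q(1-q)^{T-2}>7\delta$, exactly one of $I_0,\dots,I_{T-2}$ is nonzero and its index $t$ is positive.

Given this event, $e_t\zeta_t'\ge0$ with probability at least $1/2$. The controller then pays at least $(W-1)^2/2$, whereas $k=-\zeta_{t-1}\zeta'_t$ pays $(W-2)^2/2$ in total. The regret is at least $W-3/2\ge W/4$.

*The term $(S/\delta)^{2/p}$.* Let $q=8\delta/(S-1)$ and $w_t=(WI_t\zeta_t,0)$. Draw $c_1,\dots,c_S$ independently and uniformly from $\{u^2/2,x_2^2/2\}$. Set $c_0=c_1$, and $c_t=0$ for $t>S$. The cost changes at most $S$ times.

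With probability greater than $7\delta$, exactly one of $I_0,\dots,I_{S-1}$ is nonzero and its index $t-1$ is at most $S-2$. Then $|x_{t,1}|=W$, and there are two cases.

- If $|u_t|\ge W/2$, consider the outcome $c_t=c_{t+1}=u^2/2$. The comparator $k=1$ has total cost zero.
- Otherwise $|e_t|>W/2$. Consider $c_t=c_{t+1}=x_2^2/2$. The comparator $k=0$ has total cost zero.

The input $u_t$ is chosen before either cost is revealed. So the regret is at least $W^2/8$ with probability greater than $7\delta/4$. By averaging, some deterministic cost sequence achieves this probability. ∎

**Remark 1.** Independence cannot be dropped from Theorem 4, even for a constant cost. In (6), take $c_t=x_2^2/2$ and $W=(T-2)^{1/p}$. Draw $s$ uniformly from $\{0,\dots,T-3\}$, put $w_{s,1}=W$ and $w_{s+1,2}=W\zeta_0$, and set all other noise to zero. Then $\mathbb E\|w_t\|^p\le2$. The comparator $k=-\zeta_0$ pays nothing, while every controller pays at least $(T-2)^{2/p}/2$ with probability at least $1/2$. ◇

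## 5 Regret Analysis for Strongly Convex Costs

**Assumption 3.** Every $c_t$ is $\alpha$-strongly convex and $\beta$-smooth. ◇

**Assumption 4.** One of the following holds.

(a) The $w_t$ are independent. There are $\nu\in(0,2)$ and $b_1,b_2>0$ such that, for all $t$, all $r\ge1$ and all unit vectors $v$,
$$b_1r^{-\nu}\le\mathbb P(|v^\top w_t|>r)\le\mathbb P(\|w_t\|>r)\le b_2r^{-\nu}.$$

(b) The $w_t$ are i.i.d., centered, and not supported on a hyperplane, and $\mathbb E\|w_t\|^p<\infty$ for some $p\in[1,2]$. ◇

For example, (a) holds for i.i.d. noise with independent symmetric $\nu$-stable coordinates. It requires neither symmetry nor a mean.

We bound a stronger quantity than the regret. Let ${\rm Regret}_T^{(\tau)}$ be the regret under the noise $w_t\mathbf 1_{t<\tau}$, with the same random seed for the controller. The *time-uniform regret* is
$$\overline{\rm Regret}_T=\max_{0\le\tau\le T}{\rm Regret}_T^{(\tau)}\ge{\rm Regret}_T .$$
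It describes an episode of noise whose duration is unknown.

Proposition 3 needs curvature in the weighted norm $\|\cdot\|_\theta$, which the costs alone do not supply. We obtain it from a regularizer that vanishes at every comparator:
$$\psi(\Phi)=\|\Phi-\Psi(-\Phi_u^{[1]})\|_\theta^2 .\tag{7}$$
Define
$$\Gamma_{j,i}=\sum_{s=i}^jw_sw_{s-i}^\top,\qquad \Lambda_j=\lambda_{\min}(\Gamma_{j,0}),\qquad X_j=\sum_{i\ge1}\theta^i\|\Gamma_{j,i}\| .$$

**Lemma 7.** Suppose that Assumptions 1 and 3 hold. There is a constant $C_\psi$, depending only on $A,B,\kappa,\gamma$, such that for (7) and $\lambda_j=\alpha\Lambda_j/C_\psi$, Proposition 3 applies with $\mu_j=(\lambda_j-2\alpha X_j)_+$. ◇

*Proof.* The weights are nondecreasing. Fix $\Phi\in\mathcal P$ and a direction $\Delta$, and put $E=-\Delta_u^{[1]}$. By Lemma 1, the second derivative of $\psi$ along $\Delta$ is
$$2\|\Delta-\Psi'[E]\|_\theta^2-2\langle\Phi-\Psi,\Psi''[E,E]\rangle_\theta\ge\|\Delta\|_\theta^2-C_\psi\|\Delta^{[1]}\|_{\rm F}^2$$
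for a suitable $C_\psi>0$.

Let $N_j(\Delta)=\sum_t\|\sum_{r\le j}\Delta^{[t-r]}w_r\|^2$. The function $L_j-\frac\alpha2N_j$ is convex. Expanding the square and applying the Cauchy–Schwarz inequality in $l$,
$$\begin{aligned}N_j(\Delta)&=\sum_{l\ge1}{\rm tr}(\Delta^{[l]}\Gamma_{j,0}\Delta^{[l]\top})+2\sum_{i,l\ge1}{\rm tr}(\Delta^{[l]}\Gamma_{j,i}\Delta^{[l+i]\top})\\&\ge\Lambda_j\|\Delta^{[1]}\|_{\rm F}^2-2X_j\|\Delta\|_\theta^2 .\end{aligned}$$
In the second derivative of $\frac\alpha2N_j+\lambda_j\psi$, the terms in $\|\Delta^{[1]}\|_{\rm F}^2$ cancel. Hence $F_j$ is $\mu_j$-strongly convex on $\mathcal P$ whenever $\mu_j>0$. When $\mu_j=0$, the required inequality holds because $\Phi_j$ is a global minimizer. ∎

The next lemma, proved in Appendix B, shows that the lagged products are eventually negligible.

**Lemma 8.** Under Assumption 4, almost surely $\Lambda_j\to\infty$ and $X_j=o(\Lambda_j)$. Under (a), $\mathbb E[\max\{1,\Lambda_j\}^{-\nu/2}]\lesssim1/(j+1)$. Under (b), $\liminf_j\Lambda_j/j>0$ almost surely. ◇

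These lemmas lead to the upper bound. It is proved in Appendix C, and the lower bounds in Appendix D.

**Theorem 9.** Suppose that Assumptions 1, 3 and 4 hold, and run Algorithm 1 as in Lemma 7. For each $\delta\in(0,1)$ there is $C_\delta$, which may depend on the noise law but not on $T$ or $S$, such that for each $T\ge3$, with probability at least $1-\delta$,
$$\overline{\rm Regret}_T\le C_\delta\times\begin{cases}(\log T)^{4/\nu}+S^{2/\nu}&\text{under (a)},\\ T^{2/p-1}+S^{2/p}&\text{under (b) with }p<2,\\ \log T+S&\text{under (b) with }p=2.\end{cases}\qquad ◇$$

**Theorem 10.** Let $c_t=\|x\|^2+u^2$ for all $t$, and let $(\kappa,\gamma)=(1,1/2)$. Let $\xi_t$ be i.i.d. symmetric real variables satisfying Assumption 4(a). There is $\varepsilon>0$, depending only on their law, such that the following hold for all sufficiently large $T$ and every controller.

(i) For the scalar system $x_{t+1}=u_t+\xi_t$,
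$$\mathbb P\big(\overline{\rm Regret}_T\ge\varepsilon(\log T)^{4/\nu}\big)\ge\varepsilon .$$

(ii) Suppose $\nu>1$, and let $\zeta_t$ be i.i.d. uniform signs independent of $(\xi_t)$. For the system $x_{t+1}=(\zeta_t,\,u_t+\xi_t)$,
$$\mathbb P\big({\rm Regret}_T\ge\varepsilon T^{2/\nu-1}\big)\ge\varepsilon .\qquad ◇$$

The noise in (ii) satisfies Assumption 4(b) for every $p\in[1,\nu)$. Letting $\nu$ decrease to $p$ shows that the exponent $2/p-1$ cannot be lowered.

**Remark 2.** If the signs $\zeta_t$ in (ii) are replaced by independent copies of $\xi_t$, Theorem 9 gives polylogarithmic regret. Thus making one coordinate heavier can reduce the regret from polynomial to polylogarithmic. Outliers in all directions give the comparator's objective enough curvature to stop it from fitting any single outlier. ◇

## 6 Conclusion

For smooth convex costs and independent noise, the number of moments needed for $O(\sqrt T)$ regret falls from four to two as the number of cost changes falls from order $T$ to order $\sqrt T$. For strongly convex and smooth costs with boundedly many changes, polylogarithmic regret extends to independent noise with the same power tail in all directions.

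Three questions remain open here. We do not know whether the logarithmic factor in Theorem 4(ii) is necessary. We have not shown that the dependence on $S$, or the $\log T$ term at $p=2$, is optimal in Theorem 9. Finally, Theorem 10(i) concerns time-uniform regret and does not determine the optimal rate when the noise is known to last until $T$.

## Appendix A. Proof of Theorem 4(ii)

Let $\mathcal N\subset\mathcal K$ be a $T^{-2}$-net with $\log|\mathcal N|\lesssim\log T$. Put $H=\lceil8\gamma^{-1}\log T\rceil$, so that $\theta^H\le T^{-2}$, and put $\lambda_s=\sqrt{HV_s}$. Let $\pi_s$ minimize
$$F_s(\pi)=\mathbb E_{K\sim\pi}L_s(\Phi(K))+\lambda_s{\rm KL}(\pi\,\|\,{\rm uniform})$$
over distributions on $\mathcal N$. The controller uses $\Phi_s=\mathbb E_{K\sim\pi_s}\Phi(K)$.

Fix the noise, and let $m_j$ be the total variation distance between $\pi_j$ and $\pi_{j+1}$. Couple $K_s\sim\pi_s$ so that $\mathbb P(K_{j+1}\ne K_j)=m_j$. By (1) and Jensen's inequality, the controller pays at most the expected cost of the responses $\Phi(K_0),\dots,\Phi(K_{T-1})$. Apply Lemma 2 to these responses.

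If $\|y\|,\|y'\|\le R$, the gradient bound gives
$$\begin{aligned}|c_s(y+v)-c_s(y)-c_s(y'+v)+c_s(y')|&\le2G(R+\|v\|)\min\{\|v\|,2R\}\\&\le6GR\|v\| .\end{aligned}$$
The remaining part of $d_t(y)-d_t(y')$ comes from $c_s-c_{s-1}$ and is at most $GR^2\mathbf 1_{s\in\mathcal S}$. By (2), we always have $D_s\lesssim h_s$.

If $K_r=K_s$ for all $r$ with $\max\{0,s-H\}\le r\le s$, then $\|y_t-y_t'\|\lesssim\theta^{2(t-s)}\theta^Ha_s$. In that case the gradient bound gives $D_s\lesssim T^{-2}a_s(a_s+\|w_s\|)$. Averaging over the coupling,
$$\mathbb ED_s\lesssim h_s\sum_{i=1}^{\min\{H,s\}}m_{s-i}+T^{-2}a_s(a_s+\|w_s\|).$$

The calculation (3) applies to the distributions $\pi_s$, and Pinsker's inequality gives $F_j(\pi_{j+1})-F_j(\pi_j)\ge2\lambda_jm_j^2$. Divide each of these negative terms of (3) among the $H$ lags. By Lemma 1, replacing $\mathcal K$ by $\mathcal N$ costs $O(T^{-2}\sum_s\|w_s\|^2)$. Since $\sum_sa_s^2\lesssim\sum_s\|w_s\|^2$, we obtain
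$$\begin{aligned}{\rm Regret}_T\lesssim{}& a_T^2+\sqrt{HV_{T-1}}\log T+\sum_{i=1}^H\sum_{s=i}^{T-1}\min\Big\{h_s,\frac{\sqrt H\,h_s^2}{\sqrt{V_{s-i}}}\Big\}\\&+\Big(\frac1T\sum_{s<T}\|w_s\|\Big)^2 .\end{aligned}$$
By Lemma 6, the first line is $O(a_T^2+(\log T)^{3/2}\sqrt{V_{T-1}})$, and these quantities were bounded in Section 4.2. By Markov's inequality, the last term is at most $\sigma^2(2/\delta)^{2/p}$ with probability at least $1-\delta/2$. ∎

## Appendix B. Proof of Lemma 8

*Case (a).* Fix $b>1$ with $b_2b^{-\nu}\le b_1/2$. For $r\ge1$ and every unit vector $v$,
$$\mathbb P(|v^\top w_t|>r,\ \|w_t\|\le br)\ge b_1r^{-\nu}/2 .\tag{8}$$
Take a finite $1/(2b)$-net of the unit sphere. If this event occurs at some $t\le j$ for each $v$ in the net, then $\Lambda_j\ge r^2/4$. Therefore
$$\mathbb P(\Lambda_j<r^2/4)\lesssim\exp(-b_1(j+1)r^{-\nu}/2).\tag{9}$$
The expectation in the lemma equals $\int_0^1\mathbb P(\Lambda_j<x^{-2/\nu})\,dx$, which is $O(1/(j+1))$ by (9).

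Choose $q\in(\nu/2,\min\{1,\nu\})$ and $1/q<\chi<\chi'<2/\nu$. We have $X_j\le\sum_{s\le j}a_s\|w_s\|$. By subadditivity and independence, this nondecreasing sum has $q$th moment $O(j)$. Markov's inequality and the Borel–Cantelli lemma along $j=2^k$ give $X_j=O(j^\chi)$ almost surely. By (9) and the Borel–Cantelli lemma, $\Lambda_j\ge j^{\chi'}$ eventually.

*Case (b).* For large $R$, the matrix $\mathbb E[w_0w_0^\top\mathbf 1_{\|w_0\|\le R}]$ is positive definite. The strong law gives $\liminf\Lambda_j/j>0$.

Extend the noise to a two-sided i.i.d. sequence. For $i\ge1$, the product $w_sw_{s-i}^\top$ is integrable and centered, so $\Gamma_{j,i}/j\to0$ by the ergodic theorem. The same theorem, applied to $\sum_{i>I}\theta^i\|w_s\|\|w_{s-i}\|$, gives
$$\limsup_j\frac1j\sum_{i>I}\theta^i\|\Gamma_{j,i}\|\le(\mathbb E\|w_0\|)^2\sum_{i>I}\theta^i.$$
Letting $I\to\infty$ shows that $X_j=o(j)$. ∎

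## Appendix C. Proof of Theorem 9

Put $g_s=a_s\|w_s\|$. The regularizer vanishes at the comparators, and $h_s\le\theta^{-2}a_{s+1}^2$. Proposition 3 therefore gives
$$\overline{\rm Regret}_T\lesssim\underbrace{\sum_{s\in\mathcal S\cup\{T-1\}}a_{s+1}^2}_{=:\Sigma_1}+\sum_{s<T}\sum_{i=1}^s\theta^i\min\Big\{g_s,\frac{g_s^2}{\mu_{s-i}}\Big\}.\tag{10}$$
The right-hand side is evaluated on the unstopped noise. It covers every $\tau$, because stopping can only decrease the $a_s$, leaves the terms with $s<\tau$ unchanged, and makes $g_s=0$ for $s\ge\tau$.

Let $\bar\Lambda_s=\max\{1,\Lambda_{\lfloor s/2\rfloor}\}$. By Lemmas 7 and 8, almost surely $\mu_{s-i}\gtrsim\bar\Lambda_s$ for all large $s$ and all $i<s/2$. Also $g_s^2\lesssim\sum_{i=1}^s\theta^i\|w_s\|^2\|w_{s-i}\|^2$.

By the Borel–Cantelli lemma, $\|w_s\|$ grows at most polynomially almost surely. Hence the terms with $i\ge s/2$, both in (10) and in the bound on $g_s^2$, are summable over all $s$. It follows that
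$$\overline{\rm Regret}_T\lesssim\Xi+\Sigma_1+\Sigma_2,\qquad \Sigma_2=\sum_{s<T}\sum_{1\le i<s/2}\theta^i\frac{\|w_s\|^2\|w_{s-i}\|^2}{\bar\Lambda_s},$$
where $\Xi$ is almost surely finite and depends on neither $T$ nor the cost sequence.

*Case (b).* We have $\mathbb E\Sigma_1^{p/2}\lesssim S$. By Lemma 8, $\sup_s s/\bar\Lambda_s$ is almost surely finite. After $\bar\Lambda_s$ is replaced by $s$, the $(p/2)$th moment of $\Sigma_2$ is $O(\sum_{1\le s<T}s^{-p/2})$, by subadditivity and independence. Markov's inequality gives both claims.

*Case (a).* Integrating the upper tail bound gives, for $y>0$ and $r\ne s$,
$$\begin{aligned}\mathbb E\min\{1,\|w_s\|^2/y\}&\lesssim y^{-\nu/2},\\ \mathbb E\min\{1,\|w_s\|^2\|w_r\|^2/y\}&\lesssim y^{-\nu/2}\log(e+y).\end{aligned}\tag{11}$$
For the second line, condition on $w_r$, apply the first line, and integrate $\min\{1,Cy^{-\nu/2}\|w_r\|^\nu\}$.

For any nonnegative variables, $\mathbb P(\sum Z_k>y)\le\sum\mathbb E\min\{1,Z_k/y\}$. Since $a_{s+1}^2\lesssim\sum_{r\le s}\theta^{s-r}\|w_r\|^2$, this gives $\mathbb P(\Sigma_1>y)\lesssim Sy^{-\nu/2}$.

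In $\Sigma_2$, decrease the denominator to $\tilde\Lambda_s=\min\{\bar\Lambda_s,s^{2/\nu}\}$. Lemma 8 gives $\mathbb E\tilde\Lambda_s^{-\nu/2}\lesssim1/s$. The variables $w_s$, $w_{s-i}$ and $\tilde\Lambda_s$ are independent because $s-i>s/2$. By (11), for $y\ge1$,
$$\mathbb P(\Sigma_2>y)\lesssim y^{-\nu/2}\sum_{1\le s<T}\sum_{i\ge1}\frac{\theta^{i\nu/2}(i+\log(yT))}{s}\lesssim y^{-\nu/2}\log T\log(yT).$$
For $y=M(\log T)^{4/\nu}$ with $M\ge1$, the right-hand side is $O(M^{-\nu/2}(1+\log M))$ uniformly in $T$. Taking $M$ large completes the proof. ∎

## Appendix D. Proof of Theorem 10

### D.1 Part (i)

A controller may try to offset its regret by betting on the sign of the noise. The next lemma limits such bets without any integrability assumption.

**Lemma 11.** Let $M_0=0,M_1,\dots,M_n$ have conditionally symmetric increments, and let $x>0$ and $L\ge2$. Let $p_+$ and $p_-$ be the probabilities that the first exit from $(-Lx,x)$ occurs by time $n$ and is upward or downward, respectively. Then $p_-\le1/L+2p_+$. ◇

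*Proof.* Stop the process at its exit, and clip each increment to $[-(L+1)x,(L+1)x]$. The result is a martingale, and only the exit increment can have changed. Its final value is at most $(L+2)x$ after an upward exit, at most $-Lx$ after a downward exit, and at most $x$ otherwise. Hence $0\le(L+2)p_+-Lp_-+1$. ∎

*The comparator's advantage.* For $\tau\le T-1$, put $\Gamma_i(\tau)=\sum_{i\le t<\tau}\xi_t\xi_{t-i}$, so that $|\Gamma_i|\le\Gamma_0$. Under the noise stopped at $\tau$, the controller pays at least
$$\sum_{t<\tau}(u_t+\xi_t)^2\ge\Gamma_0+M_\tau,\qquad M_\tau:=2\sum_{t<\tau}u_t\xi_t.$$
By causality, these inputs are those of the unstopped run. A gain $|k|\le1/2$ belongs to $\mathcal K$ and pays at most its infinite-horizon cost,
$$\frac{1+k^2}{1-k^2}\Big(\Gamma_0+2\sum_{i\ge1}(-k)^i\Gamma_i\Big)\le\Gamma_0-2k\Gamma_1+12k^2\Gamma_0 .$$
Taking $k=\Gamma_1/(12\Gamma_0)$, with ratios read as zero when $\Gamma_0=0$, gives
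$${\rm Regret}_T^{(\tau)}\ge M_\tau+Q_\tau,\qquad Q_\tau:=\frac{\Gamma_1(\tau)^2}{12\Gamma_0(\tau)} .\tag{12}$$

*Two adjacent outliers.* Let $y=(\log T)^{4/\nu}$. For even $t\in[\sqrt T,T-2]$, define the independent events
$$\mathcal E_t=\big\{|\xi_t\xi_{t-1}|\ge\sqrt y\,t^{1/\nu},\ \max(|\xi_t|,|\xi_{t-1}|)\le t^{1/\nu}\big\},$$
$$\mathcal G_t=\Big\{\sum_{s\le t-2}\xi_s^2\le C_1t^{2/\nu}\Big\}.$$
By (11), we can fix $C_1$ so that $\mathbb P(\mathcal G_t)\ge1/2$.

Take $b$ as in (8). For each integer $l$ with $b\sqrt y\le b^l\le t^{1/\nu}/b$, put $r_l=\sqrt y\,t^{1/\nu}b^{-l}$. The events
$$\{b^l<|\xi_t|\le b^{l+1},\ r_l<|\xi_{t-1}|\le br_l\}$$
are disjoint subsets of $\mathcal E_t$. By (8), each has probability at least $b_1^2/(4t(\log T)^2)$. For large $T$ there are $\Omega(\log T)$ such integers $l$. Thus $\mathbb P(\mathcal E_t)\gtrsim1/(t\log T)$, and $\omega:=\sum_t\mathbb P(\mathcal E_t)\gtrsim1$.

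The events $\mathcal E_t$ are mutually independent. So $N=\sum_t\mathbf 1_{\mathcal E_t\cap\mathcal G_t}$ satisfies $\mathbb EN\ge\omega/2$ and $\mathbb EN^2\le\omega+\omega^2$. Hence $\mathbb P(N\ge1)\ge\omega/(4+4\omega)\ge p_0$ for a constant $p_0>0$.

Since $\Gamma_1(t+1)-\Gamma_1(t)=\xi_t\xi_{t-1}$, on $\mathcal E_t\cap\mathcal G_t$ we have
$$\max\{Q_t,Q_{t+1}\}\ge y':=\frac{y}{48(C_1+2)} .$$

*Conclusion.* Apply Lemma 11 to $M_0,\dots,M_{T-1}$ with $L=2/p_0$ and $x=y'/(L+1)$. Let $p_*$ be the probability that $N\ge1$ and no exit occurs. By (12), both this event and an upward exit imply $\overline{\rm Regret}_T\ge x$, and the two are disjoint. Therefore
$$p_0\le p_*+p_++p_-\le p_0/2+3\,\mathbb P(\overline{\rm Regret}_T\ge x).$$
As $x$ is a constant multiple of $(\log T)^{4/\nu}$, this proves (i). ∎

### D.2 Part (ii)

We use the inequality of Dubins and Savage (1965). If the variables $d_t$ have conditional mean zero and finite conditional variances $v_t$, then for $a,a'>0$,
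$$\mathbb P\Big(\exists n:\sum_{t\le n}d_t\ge a\sum_{t\le n}v_t+a'\Big)\le\frac1{1+aa'} .$$

The gains $K=(k,0)$ with $|k|\le1/2$ belong to $\mathcal K$. Expanding the costs of the controller and of such a gain gives
$${\rm Regret}_T\ge2\sum_{t=0}^{T-2}(u_t^2+u_t\xi_t)+2kY-2k^2T,\qquad Y=\sum_{t=1}^{T-2}\zeta_{t-1}\xi_t .\tag{13}$$

Let $W=T^{1/\nu}$ and $v=\mathbb E[\xi_0^2\mid|\xi_0|\le W]$. For large $T$, the tail bounds give $0<v\le C_2W^2/T$ with a constant $C_2\ge1$. Put $\rho=\sqrt{32C_2}$.

For $1\le s\le T-2$, let $\mathcal A_s$ be the event that $|\xi_s|>2\rho W$ and $|\xi_t|\le W$ for all other $t\le T-2$. These events are disjoint, and their total probability is bounded below by a positive constant. Given $\mathcal A_s$, the noise variables remain independent and symmetric. Under this conditional law:

- $u_s\xi_s\ge0$ with probability at least $1/2$.
- $\sum_{t\ne s}(u_t^2+u_t\xi_t)>-7v$ with probability at least $7/8$, by the Dubins–Savage inequality with $d_t=-u_t\xi_t\mathbf 1_{t\ne s}$, $a=1/v$ and $a'=7v$.
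- $|Y|\ge\rho W$ with probability at least $31/32$, by Chebyshev's inequality for the terms with $t\ne s$.

All three hold with conditional probability at least $1/4$. Choose $k={\rm sign}(Y)\rho W/(2T)$, which is admissible for large $T$ because $\nu>1$. Then (13) gives
$${\rm Regret}_T\ge(\rho^2/2-14C_2)W^2/T=2C_2T^{2/\nu-1}.\qquad ∎$$

## References

- Agarwal N, Bullins B, Hazan E, Kakade S, Singh K (2019a). Online control with adversarial disturbances. ICML.
- Agarwal N, Hazan E, Singh K (2019b). Logarithmic regret for online control. NeurIPS.
- Anderson J, Doyle JC, Low SH, Matni N (2019). System level synthesis. Annual Reviews in Control 47.
- Azoury KS, Warmuth MK (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43.
- von Bahr B, Esseen CG (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36.
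- Chiang CK, Yang T, Lee CJ, Mahdavi M, Lu CJ, Jin R, Zhu S (2012). Online optimization with gradual variations. COLT.
- Cohen A, Hassidim A, Koren T, Lazic N, Mansour Y, Talwar K (2018). Online linear quadratic control. ICML.
- Davis R, Resnick S (1986). Limit theory for the sample covariance and correlation functions of moving averages. Ann. Statist. 14.
- Dubins LE, Savage LJ (1965). A Tchebycheff-like inequality for stochastic processes. PNAS 53.
- Foster DJ, Simchowitz M (2020). Logarithmic regret for adversarial online control. ICML.
- Geulen S, Vöcking B, Winkler M (2010). Regret minimization for online buffering problems using the weighted majority algorithm. COLT.
- Ito K, Tsuchiya T (2024). Online control of linear systems under unbounded noise. arXiv:2402.10252.
- Kalai A, Vempala S (2005). Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71.
- Kashima K, Aoyama H, Ohta Y (2019). Stable process approach to analysis of systems under heavy-tailed noise: modeling and stochastic linearization. IEEE Trans. Autom. Control 64.
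- Mhaisen N, Iosifidis G (2024). Optimistic online non-stochastic control via FTRL. arXiv:2404.03309.
- Schäfer B, Beck C, Aihara K, Witthaut D, Timme M (2018). Non-Gaussian power grid frequency fluctuations characterized by Lévy-stable laws and superstatistics. Nature Energy 3.
- Simchowitz M (2020). Making non-stochastic control (almost) as easy as stochastic. NeurIPS.
- Vovk V (2001). Competitive on-line statistics. Int. Statist. Rev. 69.
- Xu Y (2026). Online control via counterfactual tracking. arXiv:2607.13029.
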